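# A Short Proof of the Probabilistic Variational Bounds for Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Fisher and Ihler showed that importance sampling from a tree reweighted proposal turns a variational upper bound on the partition function into a finite-sample confidence interval. The weights are bounded by a one-line argument, but the interval rests on the empirical Bernstein inequality of Maurer and Pontil, and through it on Bennett's inequality and a concentration theorem for self-bounding functions. We give a complete proof, about a page long, that needs none of these. It combines a recent leave-one-out argument of Zhu and Duchi, reproduced in full, with a comparison between the arithmetic and geometric means of the shifted weights. The proof also gives a narrower interval: $\log(2/\delta)$ becomes $\log(1/\delta)$, the coefficient $7/(3(n-1))$ becomes $1/n$, and the lower limit no longer involves the variational bound.

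## 1 Introduction

The partition function of a graphical model is usually too expensive to compute, so an approximation is most valuable when it comes with a statement of its error. Convex variational methods such as tree reweighted belief propagation (TRW) [14] guarantee an upper bound but do not say how loose it is. Importance sampling (IS) is unbiased, but a finite sample can miss the rare large weights that carry most of the mean.

Liu, Fisher and Ihler [8] joined the two methods. If the proposal is the mixture of the TRW trees, then no weight exceeds the TRW bound, and the empirical mean and variance of the weights determine a valid confidence interval. The first claim is the AM-GM inequality, and we keep their argument for it. All of the difficulty lies in the second claim, which they obtain by citing Maurer and Pontil [11]. That proof bounds the error in terms of the true variance, and then shows that the empirical variance is unlikely to be much smaller.

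We prove the second claim without using the true variance. Add a constant to every weight. With high probability, the geometric mean of the shifted weights is at most slightly larger than their expectation, for all shifts at once. Deterministically, the arithmetic mean exceeds the geometric mean by an amount controlled by the empirical variance. Choosing the best shift gives the interval. The only tools are one-variable calculus and one application of Markov's inequality for each side.

**Related Work.** Empirical Bernstein bounds are due to Audibert et al. [2] and, with the constants used in [8], to Maurer and Pontil [11]. Their proofs, like the refinements in [1, Appendix E] and [15, Proposition B.3], take a union bound over a deviation of the mean and a deviation of the variance. Martingale methods [6, 17] avoid this step, but use an order-dependent substitute for the empirical variance and so prove a different statement.

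Our probabilistic step, Lemma 3.2, is not new. It was conjectured by Wang and Zhao [16] for i.i.d. variables and by Gaffke [4] for independent ones, and was proved independently by Ming et al. [12] and by Zhu and Duchi [18]. The proof we give is that of [18, Theorem 3.1]. Ming et al. also invert the inequality to obtain confidence intervals and compute their asymptotic widths.

The idea of extracting an empirical Bernstein bound from such an optimized product appears in Orabona and Jun [13] and Jang et al. [7]. Their bounds are uniform over time and carry an extra term that grows with $n$. Our deterministic step is a logarithmic form of the reverse AM-GM inequality of Cartwright and Field [3]. What we add is the observation that this step, applied to shifted samples, turns Lemma 3.2 into the full result of [8] in a few lines. We are not aware of an earlier statement of the resulting inequality, Proposition 3.3.

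**Outline.** Section 2 fixes notation. Section 3 states and proves the main result, and Section 4 treats weighted mini-bucket proposals. Section 5 compares the proof and the bounds with the earlier ones, and Section 6 concludes.

## 2 Background

### 2.1 Graphical Models and the Partition Function

A graphical model on a discrete vector $\boldsymbol x\in\mathcal X$ is a distribution $f(\boldsymbol x;\boldsymbol\theta)/Z(\boldsymbol\theta)$ with

$$f(\boldsymbol x;\boldsymbol\theta)=\exp\Big(\sum_{\alpha}\theta_\alpha(\boldsymbol x_\alpha)\Big),\qquad Z(\boldsymbol\theta)=\sum_{\boldsymbol x\in\mathcal X}f(\boldsymbol x;\boldsymbol\theta),$$

where $\alpha$ ranges over a family of subsets of the variables. In a pairwise model these subsets are the vertices and edges of a graph. We write $f(\boldsymbol x)$ and $Z$ for the model of interest.

### 2.2 Estimation by Importance Sampling

Let $q$ be a distribution that is positive wherever $f$ is. The weight $w=f/q$ then has mean $Z$ under $q$. For independent samples $\boldsymbol x^1,\dots,\boldsymbol x^n$ from $q$, put

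$$\hat Z=\frac1n\sum_{i=1}^n w(\boldsymbol x^i),\qquad \widehat{\mathrm{var}}(w)=\frac1n\sum_{i=1}^n\big(w(\boldsymbol x^i)-\hat Z\big)^2 .$$

Maurer and Pontil divide by $n-1$ in the empirical variance. This only widens the intervals below, so our confidence bounds hold under either convention.

### 2.3 The Tree Reweighted Bound

For a pairwise model, take spanning trees $T$ with weights $\rho^T\ge0$ summing to one, and parameters $\boldsymbol\theta^T$ supported on $T$ with $\sum_T\rho^T\boldsymbol\theta^T=\boldsymbol\theta$. The tree distributions and the TRW bound [14] are

$$p^T(\boldsymbol x)=\frac{f(\boldsymbol x;\boldsymbol\theta^T)}{Z(\boldsymbol\theta^T)},\qquad Z_{trw}=\prod_T Z(\boldsymbol\theta^T)^{\rho^T}.$$

Since $\log f$ is linear in the parameters,

$$f(\boldsymbol x)=\prod_T f(\boldsymbol x;\boldsymbol\theta^T)^{\rho^T}=Z_{trw}\prod_T p^T(\boldsymbol x)^{\rho^T}. \tag{1}$$

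In practice the $\boldsymbol\theta^T$ are chosen to minimize $Z_{trw}$, but nothing below requires this.

## 3 Confidence Bounds for Tree Reweighted Sampling

The proposal of [8] is the mixture $q=\sum_T\rho^Tp^T$. The main result of that paper has two parts: a bound on the weights (their Proposition 3.1) and a confidence bound (their Corollary 3.2). These appear here as Proposition 3.1 and Corollary 3.4 ii).

**Proposition 3.1** (Liu, Fisher and Ihler [8]). *For the proposal $q=\sum_T\rho^Tp^T$:*

*i) $0\le w(\boldsymbol x)\le Z_{trw}$ for every $\boldsymbol x\in\mathcal X$.*

*ii) Both $\mathrm{var}(w)$ and $\widehat{\mathrm{var}}(w)$ are at most $Z_{trw}^2/4$, and $\mathbb E(\hat Z-Z)^2\le Z_{trw}^2/(4n)$.*

*Proof.* i) By AM-GM, the right side of (1) is at most $Z_{trw}\,q(\boldsymbol x)$. ii) Under $q$ or under the empirical distribution, the variance of $w$ is at most the mean of $(w-Z_{trw}/2)^2$, which is at most $Z_{trw}^2/4$. By independence, $\mathbb E(\hat Z-Z)^2=\mathrm{var}(w)/n$. □

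**Bounding the Geometric Mean.** Let $y_1,\dots,y_n$ be independent nonnegative random variables with a common finite mean $\mu$, and fix $\delta\in(0,1)$. For a fixed $\lambda\in[0,1]$, the product $\prod_i(1-\lambda+\lambda y_i/\mu)$ has mean one, so it reaches $1/\delta$ with probability at most $\delta$. The next lemma says that $\lambda$ may be chosen after seeing the data, at no cost.

**Lemma 3.2** (Ming et al. [12]; Zhu and Duchi [18]). *Suppose $\mu>0$. Put $u_i=y_i/\mu-1$ and $M(\lambda)=\prod_{i=1}^n(1+\lambda u_i)$. Then*

$$\Pr\Big(\max_{0\le\lambda\le1}M(\lambda)\ge1/\delta\Big)\le\delta .$$

*Proof* (following [18]). Let $M_i$ be the product with the $i$th factor omitted, so that $M'=\sum_iu_iM_i$. Since $u_i\ge-1$, the products $M$ and $M_i$ are nonnegative on $[0,1]$. Let $\tau$ be the first $\lambda\in[0,1]$ at which $M$ reaches $1/\delta$, with $\tau=1$ if there is none. Define $\tau_i$ from $M_i$ in the same way.

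If $u_i\ge0$, then $M\ge M_i$ and so $\tau\le\tau_i$. If $u_i\le0$, then $M\le M_i$ and so $\tau\ge\tau_i$. Comparing term by term,

$$M(\tau)=1+\sum_i u_i\int_0^{\tau}M_i(\lambda)\,d\lambda\;\le\;1+\sum_i u_i\int_0^{\tau_i}M_i(\lambda)\,d\lambda .$$

The $i$th integral on the right lies in $[0,1/\delta]$ and is independent of $u_i$, which has mean zero. Hence $\mathbb E\,M(\tau)\le1$. The event in the lemma is $\{M(\tau)\ge1/\delta\}$, so Markov's inequality finishes the proof. □

**Passing to the Arithmetic Mean.** Write

$$\bar y=\frac1n\sum_i y_i,\qquad v=\frac1n\sum_i(y_i-\bar y)^2,\qquad t=\frac{\log(1/\delta)}{n}.$$

Expanding $\log M$ around $y_i=\mu$ would produce the second moment $v+(\bar y-\mu)^2$ and leave the unknown error on both sides of the inequality. We expand around $y_i=\bar y$ instead. The linear terms then cancel and the quadratic terms give exactly $v$.

**Proposition 3.3.** *With probability at least $1-\delta$,*

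$$\bar y-\mu\;\le\;\sqrt{2tv}+t\,\bar y. \tag{2}$$

*Proof.* If $\mu=0$, then every $y_i$ is zero almost surely, so assume $\mu>0$. At $\lambda=\mu/(\mu+a)$, the $i$th factor of $M$ equals $(y_i+a)/(\mu+a)$. By Lemma 3.2, with probability at least $1-\delta$,

$$\frac1n\sum_i\log\frac{y_i+a}{\mu+a}\le t\qquad\text{for all }a>0. \tag{3}$$

We show that (3) implies (2). For any $b,c\ge a$,

$$\frac{b-c}{c}-\log\frac bc=\int_c^b\frac{s-c}{cs}\,ds\le\frac{(b-c)^2}{2ac}, \tag{4}$$

because the middle term is the integral of $|s-c|/(cs)$ over the interval between $b$ and $c$, on which $s\ge a$. Take $c=\bar y+a$ and average (4) over $b=y_i+a$. Together with $\log z\ge1-1/z$, this gives

$$t\;\ge\;\log\frac{c}{\mu+a}+\frac1n\sum_i\log\frac{y_i+a}{c}\;\ge\;\frac{\bar y-\mu}{c}-\frac{v}{2ac}.$$

Multiplying by $c$, we get

$$\bar y-\mu\le t\bar y+ta+\frac{v}{2a}\qquad\text{for all }a>0.$$

The infimum of $ta+v/(2a)$ over $a>0$ is $\sqrt{2tv}$. □

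**The Confidence Interval.** The weights are nonnegative, and by Proposition 3.1 so are the gaps $Z_{trw}-w$. Each of these facts gives one side of the interval.

**Corollary 3.4.** *Let $\hat Z$ be the IS estimator for $q=\sum_T\rho^Tp^T$, let $\delta\in(0,1)$, and put $t=\log(1/\delta)/n$.*

*i) For every $n\ge1$, each of the following holds with probability at least $1-\delta$:*

$$Z\;\ge\;\hat Z-\sqrt{2t\,\widehat{\mathrm{var}}(w)}-t\hat Z, \tag{5}$$

$$Z\;\le\;\hat Z+\sqrt{2t\,\widehat{\mathrm{var}}(w)}+t\,(Z_{trw}-\hat Z). \tag{6}$$

*ii) (Corollary 3.2 of [8].) For every $n\ge2$, we have $\Pr(Z\le\hat Z+\Delta)\ge1-\delta$ and $\Pr(Z\ge\hat Z-\Delta)\ge1-\delta$, where*

$$\Delta=\sqrt{\frac{2\,\widehat{\mathrm{var}}(w)\log(2/\delta)}{n}}+\frac{7Z_{trw}\log(2/\delta)}{3(n-1)}. \tag{7}$$

*Proof.* i) Apply Proposition 3.3 to $y_i=w(\boldsymbol x^i)$, which has mean $Z$, and to $y_i=Z_{trw}-w(\boldsymbol x^i)$, which has mean $Z_{trw}-Z$. In both cases $v=\widehat{\mathrm{var}}(w)$.

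ii) Since $0\le\hat Z\le Z_{trw}$, the margins in (5) and (6) are at most $\sqrt{2t\,\widehat{\mathrm{var}}(w)}+tZ_{trw}$. This is at most $\Delta$, term by term. □

This completes the proof of the main result. As in [8], the guarantee is for each fixed sample size $n$.

## 4 Confidence Bounds for Weighted Mini-bucket Sampling

The trees were used only to bound the weights, so the higher order extension in [8] needs no new argument. Its hypothesis is a representation of the kind produced by weighted mini-bucket elimination [9],

$$f(\boldsymbol x)=Z_{wmb}\prod_k\prod_\ell b_{k\ell}(x_k\mid\boldsymbol x_{\mathrm{pa}_\ell(k)})^{\rho_{k\ell}}. \tag{8}$$

Here each $b_{k\ell}$ is a conditional distribution of $x_k$ given some variables later in the elimination order, $\rho_{k\ell}\ge0$, and $\sum_\ell\rho_{k\ell}=1$. The proposal is the product of conditional distributions

$$q(\boldsymbol x)=\prod_k\sum_\ell\rho_{k\ell}\,b_{k\ell}(x_k\mid\boldsymbol x_{\mathrm{pa}_\ell(k)}). \tag{9}$$

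**Proposition 4.1.** *Under (8) and (9), Proposition 3.1 and Corollary 3.4 hold with $Z_{wmb}$ in place of $Z_{trw}$.*

*Proof.* As in [8], applying AM-GM for each $k$ gives $f\le Z_{wmb}\,q$. Thus $q$ is positive wherever $f$ is, and $0\le w\le Z_{wmb}$ (set $w=0$ where $q=0$). The remaining arguments of Section 3 use nothing else about $q$. □

## 5 Comparisons

### 5.1 The Proofs

Written out in full, the earlier proof of Corollary 3.4 ii) has five steps, with the numbering of [11]:

1. Bennett's inequality, inverted to bound the error in terms of the true variance (Theorem 3).
2. A concentration theorem for self-bounding functions (Theorem 7), quoted from Maurer [10], where it is proved by the entropy method.
3. A fourth-moment inequality for bounded variables (Lemma 8).
4. A check that the scaled sample variance is self-bounding, followed by a conversion of its tail bound into a bound on the standard deviation (Theorem 10).
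5. A union bound combining steps 1 and 4 (Theorem 11).

Lemma 3.2 and Proposition 3.3 replace all five steps, including the two quoted theorems. The saving arises because steps 2–4 serve only to compare the empirical variance with the true one. In our proof the empirical variance enters through the deterministic inequality (4), so that comparison is never needed.

### 5.2 The Bounds

**Width.** The interval given by (5) and (6) lies inside $[\hat Z-\Delta,\hat Z+\Delta]$ for every sample. At $\delta=0.025$, the value used in [8], the square-root term is about 8% smaller. The second term falls from about $10.2\,Z_{trw}/(n-1)$ to at most $3.7\,Z_{trw}/n$.

**Lower Limit.** By (7), $\hat Z-\Delta$ can be positive only if $n-1>\frac73(Z_{trw}/\hat Z)\log(2/\delta)$, which takes many samples when the variational bound is loose. In contrast, (5) uses only the nonnegativity of the weights. Like the Markov bounds of Gogate and Dechter [5], it therefore holds for every proposal allowed in Section 2.2.

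The limit in (5) is positive as soon as the effective sample size $n\hat Z^2/(\hat Z^2+\widehat{\mathrm{var}}(w))$ is at least $2\log(1/\delta)$. Indeed, this condition gives $t\le\frac12$ and

$$2t\,\widehat{\mathrm{var}}(w)\le(1-2t)\hat Z^2<(1-t)^2\hat Z^2.$$

**Constants.** Neither constant in Proposition 3.3 can be lowered. Suppose the proposition held for all $n$, $\delta$ and distributions with right side $c_1\sqrt{tv}+c_2t\bar y$, where $c_1,c_2\ge0$.

For Bernoulli$(1/2)$ variables, letting $n\to\infty$ and using the central limit theorem gives $\Pr\big(N(0,1)>c_1\sqrt{\log(1/\delta)}\big)\le\delta$. Letting $\delta\to0$ forces $c_1\ge\sqrt2$.

If $c_2<1$, then for large $n$ we can choose $\mu$ with $e^{-t}<\mu<1-c_2t$. A Bernoulli$(\mu)$ sample consists entirely of ones with probability $\mu^n>\delta$, and that sample violates the bound. Hence $c_2\ge1$.

## 6 Conclusion

The probabilistic variational bounds of Liu, Fisher and Ihler follow from one short maximal inequality and two comparisons of arithmetic and geometric means. The first comparison, across trees, bounds the weights. The second, across samples, runs in the reverse direction and produces the empirical variance. The argument is self-contained, and it gives a narrower interval from the same three quantities $\hat Z$, $\widehat{\mathrm{var}}(w)$ and $Z_{trw}$.
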